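# DIGEST with Long Local Updates: Fast Convergence on a Regular Schedule and Divergence under Uneven Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized learning algorithm DIGEST, nodes run local SGD while a global model travels through the network and collects their updates. Its known guarantee requires a learning rate of order $1/(LH)$ or smaller, where $L$ is the smoothness constant and $H$ bounds the number of local steps between visits. As a result, the guarantee never improves on that of minibatch SGD. We ask whether this restriction is necessary, and show that the answer depends on the timing of the visits. On a regular cyclic schedule, DIGEST with its original merge weights allows a learning rate of order $1/L$ for every $H$. It then attains the best published convex rate of synchronous local SGD, for both iid and non-iid data. If the time between visits is only bounded, DIGEST can diverge exponentially on every network, even when all nodes compute exact gradients of the same strongly convex loss.

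## I. Introduction

Communication is often the main cost of training a model across a network. Local SGD lowers this cost by letting each node take $H$ steps between exchanges. Minibatch SGD communicates equally rarely, but spends the same $H$ gradients on a single step. Local SGD can be the faster of the two [3], [4], [6], because its learning rate need not shrink as $H$ grows.

DIGEST, introduced by Gholami and Seferoglu [1], runs local SGD without a server and without waiting. A single global model, which we call the *token*, moves from node to node. A visited node adds its recent displacement to the token, weighted by its share of the data, and restarts from the result.

The analysis in [1] covers every schedule in which each node is visited at least once per $H$ slots. However, it assumes $\eta\le 1/(30LH)$. After $T$ slots, its convex bound contains the minibatch term $LB^2H/T$, where $B$ is the initial distance to a minimizer. Synchronous local SGD has $LB^2/T$ in its place.

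*Does the token preserve the benefit of local steps?* There is a reason to doubt it. Synchronous local SGD forms a convex combination of local models. DIGEST adds a displacement computed at one point to a different point, so the token can overshoot. Our contributions are as follows.

- **Convergence on a regular schedule.** Suppose that nodes merge in a fixed cyclic order at nearly equal intervals, and that their weights are equal or individually small. We prove that the restriction $\eta=O(1/(LH))$ can be removed without damping the merge. The resulting rate equals the best published rate of synchronous local SGD [6]. All constants are independent of the number of nodes and of the dimension.

- **Divergence under uneven delays.** For any two or more nodes, any weights, and any route with bounded return times, we construct bounded link delays under which the token diverges exponentially. The example has no noise and no heterogeneity, so synchronous local SGD would be plain gradient descent. Thus no learning rate independent of $H$ is valid under the assumptions of [1].

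Both results apply to a ring with balanced data. There, the timing of the visits alone separates fast convergence from divergence.

## II. Related Work

Woodworth et al. [3], [4] identified convex regimes in which synchronous local SGD beats minibatch SGD. Glasgow et al. [5] showed that the iid rate is tight. Patel et al. [6] recently obtained the strongest upper bounds that we know, under second-order heterogeneity. We adapt their use of two progress inequalities and their self-bounding treatment of heterogeneity. These analyses rely on all nodes restarting from a common point, which does not happen in DIGEST.

The merge rule of DIGEST also appears in Stich's asynchronous local SGD [2], whose virtual sequence we use. Related methods include buffered asynchronous federated learning [7], [8] and the cyclic and asynchronous local methods of [9]. The guarantees in these works either assume bounded gradients or shrink the learning rate with the number of local steps. To our knowledge, the synchronous convex rate has not been proved for the undamped asynchronous rule.

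Asynchronous fixed-point theory [10], [11] handles arbitrary nonexpansive local maps, provided that the merge is sufficiently damped. Nonexpansiveness alone cannot give our result. With $V\ge2$ equal weights and the local map $x\mapsto -x$, the token obeys $z_k=z_{k-1}-qz_{k-V}$ with $q=2/V$. This recursion is asymptotically stable exactly when $0<q<2\sin\frac{\pi}{4V-2}$ [12], which fails for every $V\geq2$.

Our convergence proof uses multipliers in the manner of Zames and Falb [13] and the homotopy argument of Megretski and Rantzer [14]. See [15] for their use in optimization. Here we apply them to the map formed by many gradient steps. Our counterexample turns a vector by many nearby projections, a classical device used for example in [16]. The connection between gradient curves and nested convex sets is studied in [17].

## III. Model of DIGEST

### A. Preliminaries

**Network and Data.** A connected network has $V\ge2$ nodes. Node $v$ holds $D_v\ge1$ of the $D$ data samples and has weight $p_v=D_v/D$. We write $\rho=\sum_vp_v^2$.

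**Stochastic Optimization.** The nodes minimize $f=\sum_vp_vf^v$, which has a minimizer $x^*$ and minimum $f^*$. All models start at $x_0$, and $B=\|x_0-x^*\|>0$.

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Appendix A lists the main notation.

### B. Single-Stream DIGEST

**Local Model Update.** In slot $t$, node $v$ computes a stochastic gradient $\hat g_t^v$ at its local model $x_t^v$ and subtracts $\eta\hat g^v_t$ from that model. We take the computation lag of [1] to be zero.

**Global Model Update.** The token visits nodes $v_1,v_2,\dots$ at integer times $1\le t_1\le t_2\le\cdots$, which do not depend on the samples. We call the local steps delivered at visit $k$ *job $k$*. This job has length $H_k$, starting point $y_k$, endpoint $y_k-g_k$, and weight $p_k:=p_{v_k}$. The visit sets

$$z_k=z_{k-1}-p_kg_k,\qquad\text{where } z_k=x_0\text{ for }k\le0. \tag{1}$$

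The node then restarts from $z_k$. This is the rule of [1]. Visits at time $t$ take place before $x_t^v$ is read.

We measure performance by

$$\Delta_T=\frac1T\sum_{t<T}\sum_vp_v\,\mathbb E\,[f(x_t^v)-f^*].$$

By convexity, $\Delta_T$ also bounds the expected error of the averaged model $\frac1T\sum_{t<T}\sum_vp_vx_t^v$.

## IV. Convergence Analysis of DIGEST

In the following assumptions, $c\in(0,1/2]$ is a sufficiently small absolute constant.

1. **Smooth convex losses.** Each $f^v$ is convex and has an $L$-Lipschitz gradient.
2. **Bounded variance.** Given the past, the vectors $\hat g_t^v$ are independent across nodes, have means $\nabla f^v(x_t^v)$, and have variance at most $\sigma^2$.
3. **Bounded diversity.** For all $v$ and $x$, $\|\nabla f^v(x)-\nabla f(x)\|\le\zeta_v+\tau\|x-x^*\|$. We set $\zeta^2=\sum_vp_v\zeta_v^2$.
4. **Regular schedule.** We have $v_k\equiv k\pmod V$ and $H_k\le H$ for all $k$, and $H_k\ge(1-c)H$ for $k>V$.
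5. **Weights.** The weights are either all equal or all at most $c$.

With $\tau=0$, Assumption 3 is a uniform diversity bound as in [1]. It also holds with $\zeta_v=\|\nabla f^v(x^*)\|$ if each $\nabla f^v-\nabla f$ is $\tau$-Lipschitz.

Assumption 4 can be met on any connected graph with known bounds on the link delays. The token repeats a fixed depth-first tour with period $H$. Each node merges at an appointed slot on its first visit of the tour, and only relays the token on later visits.

**Theorem IV.1.** *Let Assumptions 1–5 hold, let $T\ge H$, and put $\chi=\min\{1,\eta LH\}$. If $\frac1{LT}\le\eta\le\frac1{4L}$ and $\chi\eta^2HT\tau^2\le c$, then*

$$\Delta_T\lesssim\frac{B^2}{\eta T}+\eta\rho\sigma^2+\chi\eta\,(\sigma^2+H\zeta^2).$$

**Corollary IV.1.1.** *Let $R=T/H\geq 1$ and $\Gamma^2=\sigma^2/H+\zeta^2+\tau^2B^2$. Under Assumptions 1–5, a suitable constant learning rate gives*

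$$\Delta_T\lesssim\frac{LB^2}{T}+\sigma B\sqrt{\frac\rho T}+\min\left\{\frac{\Gamma B}{\sqrt R},\ \frac{(L\Gamma^2B^4)^{1/3}}{R^{2/3}}\right\}.$$

**Table I.** Convex upper bounds, omitting the common term $\sigma B\sqrt{\rho/T}$.

| Method | Optimization term | Drift term |
|---|---|---|
| Minibatch SGD | $LB^2/R$ | none |
| DIGEST [1], $\tau=0$ | $LB^2/R$ | $(L\Gamma^2B^4)^{1/3}R^{-2/3}$ |
| Synchronous local SGD [6], equal weights | $LB^2/(HR)$ | $\min\{\Gamma BR^{-1/2},(L\Gamma^2B^4)^{1/3}R^{-2/3}\}$ |
| DIGEST, regular schedule (this paper) | $LB^2/(HR)$ | $\min\{\Gamma BR^{-1/2},(L\Gamma^2B^4)^{1/3}R^{-2/3}\}$ |

The optimization term improves on [1] by a factor of $H$. For large $H$, the corollary beats the minibatch rate whenever $\zeta+\tau B\ll LB/\sqrt R$. For balanced iid data, it equals the tight rate of synchronous local SGD [3], [5]. The heterogeneity assumptions in the last two rows differ slightly: the $R^{-2/3}$ bound of [6] needs its Lipschitz condition only in mean square over the nodes, whereas our $\tau$ is common to all nodes.

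**Sketch of Proof of Theorem IV.1.** The full proof is in Appendix B. Define

$$A=I-\eta\nabla f,\qquad G=I-A^H,$$

so that $G(y)$ is the displacement of an ideal job started at $y$. The main step shows that the ideal token has square-summable displacements, and that this property survives disturbances. For a sequence of vectors, write $\|a\|^2=\sum_k\|a_k\|^2$.

**Lemma IV.2 (Bounded gain).** *There is an absolute constant $C_0$ with the following property. Let $U\ge2$ and $0<\eta\le1/L$, and let $(d_k)_{k\ge1}$ be finitely supported. Suppose that $z_k=x_0$ for $k\le0$ and*

$$z_k=z_{k-1}-\frac{a_k+d_k}{U},\qquad a_k=G(z_{k-U})\qquad(k\ge1).$$

*Then $\|a\|\le C_0(\sqrt U B+\|d\|)$.*

We treat noise, heterogeneity, unequal weights and small timing errors as disturbances. Following [2], define

$$\bar x_t=x_0-\eta\sum_{s<t}\sum_vp_v\hat g_s^v,\qquad \delta_t^v=x_t^v-\bar x_t.$$

The heterogeneity met along the trajectory is measured by

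$$Z_t^v=\zeta_v+\tau\big(\|\bar x_t-x^*\|+\|\delta_t^v\|\big),\qquad Z^2=\frac1T\sum_{t<T}\sum_vp_v\mathbb E(Z_t^v)^2.$$

Set $\Lambda=\eta^2T(\sigma^2+HZ^2)$. Let $g_k(t)$ be the displacement that job $k$ has accumulated by time $t$, which is zero before the job starts and $g_k$ after it ends. Put $M_k=\max_{t\le T}\mathbb E\|g_k(t)\|^2$ and $\mathcal E=\sum_kp_kM_k$.

**Lemma IV.3 (Deviation).** *Under the hypotheses of Theorem IV.1,*

$$\mathcal E\lesssim B^2+\Lambda\qquad\text{and}\qquad\sum_{t<T}\sum_vp_v\mathbb E\|\delta_t^v\|^2\le10H\mathcal E.$$

**Lemma IV.4 (Progress).** *Under the same hypotheses,*

$$\max_{t\le T}\mathbb E\|\bar x_t-x^*\|^2+\eta T\Delta_T\lesssim B^2+\eta^2T\rho\sigma^2+\chi\Lambda.$$

The last two lemmas in turn bound $Z^2$, which closes the argument.

## V. Divergence of DIGEST

We now drop Assumptions 4 and 5 and keep only $H_k\le H$, the schedule condition used in the analysis of [1]. Call a route *$\ell$-fair* if every $\ell$ consecutive visits include all nodes. A cyclic route is $V$-fair. The depth-first routes of [1] are $4V$-fair on every connected graph.

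**Theorem V.1.** *Fix $V\ge2$, positive weights summing to one, an integer $\ell\ge V$, and any $\eta,L>0$. There are a dimension $n$, an $L$-smooth strongly convex function $f:\mathbb R^n\to\mathbb R$, a point $x_0$, and an integer $H$ such that the following holds.*

*For every $\ell$-fair route, one can choose positive integer delays between visits so that $H_k\le H$ for all $k$, and DIGEST with $f^v=f$ and exact gradients satisfies*

$$\limsup_{k\to\infty}\|z_k-x^*\|^{1/t_k}>1.$$

*Moreover, $\Delta_T$ grows exponentially in $T$.*

**Sketch of Proof of Theorem V.1.** The full proof is in Appendix C. We build a loss on which gradient descent turns a vector through a sequence of right angles and loses almost no norm in each. Every turn takes much longer than the previous one.

One long delay makes DIGEST perform a synchronous round. Two consecutive long delays let one node deliver two long jobs while the others deliver one. Part of a turn is then counted twice, and the norm grows. After many turns, a final overshoot of the minimizer returns the token to its initial direction with a larger norm, and the process repeats.

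## VI. Conclusion

On a regular cyclic schedule, DIGEST retains the convex guarantee of synchronous local SGD without damping its merges. Under delays that are only bounded, it can diverge even with identical losses and exact gradients.

The two theorems do not locate the boundary between these behaviors. The constant $c$ is small, while the delays in our counterexample span many orders of magnitude. We also leave open whether Theorem IV.1 extends to tours whose order is redrawn in every round, or to multi-stream DIGEST.

## References

[1] P. Gholami and H. Seferoglu, "DIGEST: Fast and communication efficient decentralized learning with local updates," arXiv:2307.07652, 2023.

[2] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[3] B. Woodworth et al., "Is local SGD better than minibatch SGD?" *ICML*, 2020.

[4] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

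[5] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[7] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," *AISTATS*, 2022.

[8] M. T. Toghani and C. A. Uribe, "Unbounded gradients in federated learning with buffered asynchronous aggregation," *Allerton*, 2022.

[9] A. Tyurin and D. Sivtsov, "Birch SGD: A tree graph framework for local and asynchronous SGD methods," arXiv:2505.09218, 2025.

[10] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, 2016.

[11] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," *JMLR*, 2023.

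[12] S. A. Levin and R. M. May, "A note on difference-delay equations," *Theor. Popul. Biol.*, 1976.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, 1997.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[16] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, 2017.

[17] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *J. Math. Pures Appl.*, 2010.

## Appendix

### A. Notation Table

| Symbol | Meaning |
|---|---|
| $z_k$ | Token after visit $k$ |
| $y_k,\ g_k,\ H_k,\ p_k$ | Starting point, displacement, length and weight of job $k$ |
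| $A,\ G$ | Gradient step on $f$, and displacement after $H$ such steps |
| $\bar x_t,\ \delta_t^v$ | Virtual sequence, and deviation of node $v$ from it |
| $\mathcal E$ | Weighted sum of mean squared job displacements |
| $Z^2$ | Mean squared heterogeneity bound along the trajectory |
| $\Lambda,\ \chi$ | $\eta^2T(\sigma^2+HZ^2)$ and $\min\{1,\eta LH\}$ |

### B. Proof of Theorem IV.1

We begin with an identity. Let $(p_k)$ be positive and $V$-periodic, with sum one over a period. Let $g_1,\dots,g_K$ be any vectors, define $z_k$ by (1), and put $y_k=z_{k-V}$. Expanding the square gives

$$\|z_K-x^*\|^2=B^2-2\sum_kp_k\langle g_k,y_k-x^*\rangle+\sum_{|k-l|<V}p_kp_l\langle g_k,g_l\rangle,$$

with indices in $\{1,\dots,K\}$. Since $\sum_{l:|l-k|<V}p_l\le2-p_k$, it follows that

$$\|z_K-x^*\|^2\le B^2+\sum_kp_k\Big((2-p_k)\|g_k\|^2-2\langle g_k,y_k-x^*\rangle\Big).\tag{2}$$

For $\eta\le1/L$, it is standard that $A$ is nonexpansive, that it does not increase $f$, and that

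$$2\eta\big(f(Ay)-f(w)\big)\le\|y-w\|^2-\|Ay-w\|^2\qquad\text{for all }y,w.$$

Summing over $s$ steps gives

$$2\eta\sum_{i=1}^s\big(f(A^iy)-f(w)\big)\le\|y-w\|^2-\|A^sy-w\|^2.\tag{3}$$

**Lemma B.1.** *For $0\le s\le H$, we have $\|y-A^sy\|\le2\|G(y)\|$. If also $s\ge(1-c)H$, then $\|A^sy-A^Hy\|\le8c\|G(y)\|$.*

*Proof.* Taking $w=A^Hy$ in (3) gives $\|A^sy-A^Hy\|\le\|G(y)\|$. The first claim follows from the triangle inequality.

For the second, let $\lambda=\|A^{s+1}y-A^sy\|$. Step lengths are nonincreasing because $A$ is nonexpansive. Hence each of the first $s$ steps lowers $f$ by at least $\lambda^2/(2\eta)$. Taking $w=A^sy$ in (3) yields $\lambda^2s(s-1)/2\le\|y-A^sy\|^2$.

Thus $s\lambda\le2\|y-A^sy\|$ for $s\ge2$. The same holds for $s=1$ by monotonicity of the step lengths. Finally,

$$\|A^sy-A^Hy\|\le(H-s)\lambda\le4\,\frac{H-s}{s}\,\|G(y)\|\le8c\|G(y)\|.\qquad\blacksquare$$

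**Lemma B.2.** *Let $U\ge2$, $N=2U-1$, $\gamma\in[1/2,1]$ and $\theta\in(0,\pi]$. Define*

$$\omega=\frac{N\theta}2,\qquad\nu=2U\sin\frac\theta2,\qquad r=\frac{\gamma\sin\omega}{\nu},\qquad\phi=\frac{\sin\omega}{N\sin(\theta/2)}.$$

*Then $F:=(2r-1)\big(1.1(1-\phi)-2\cos2\omega\big)\le0.98$.*

*Proof.* We have $r=\alpha\phi$, where $\alpha=\gamma N/(2U)\in[3/8,1)$.

If $r\le0$, then $\phi\le r$, so

$$F\le(1-2r)(0.9+1.1r)=0.9-0.7r-2.2r^2\le0.96.$$

If $0<r\le1/2$, then $1.1\phi\le3r$, so

$$F\le(1-2r)(0.9+3r)=0.9+1.2r-6r^2\le0.96.$$

Now let $r>1/2$. Then $\nu<2$, so $\sin(\theta/2)<1/U$ and $\cos(\theta/2)\ge1-U^{-2}\ge N/(2U)$. Therefore $\omega\le N\tan(\theta/2)\le\nu<2$, which gives $r\le\sin\omega/\omega$.

Put $t=\omega^2\le4$. The Taylor series of the left side below alternates with decreasing terms from its cubic term in $t$ onward. Hence

$$\frac{11}4\frac{\sin\omega}\omega-\cos\omega\le\frac74+\frac t{24}-\frac{3t^2}{160}+\frac{17t^3}{20160}\le\frac74+\frac t{24}-0.015\,t^2\le1.78.$$

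Thus $\cos\omega\ge2.75r-1.78$. Using $(2\cos\omega-0.6)^2\ge0$, we get

$$-2\cos2\omega=2-4\cos^2\omega\le2.36-2.4\cos\omega\le6.632-6.6r.$$

Since $\phi\ge r$, the substitution $u=2r-1$ gives

$$F\le u(3.882-3.85u)\le\frac{3.882^2}{15.4}<0.98.\qquad\blacksquare$$

**Proof of Lemma IV.2.** For $\gamma\in[1/2,1]$, consider the recursion

$$z_k=z_{k-1}-\frac{\gamma a_k+d_k}U,\qquad y_k=z_{k-U},\qquad u_k=y_k-a_k.\tag{4}$$

Here $a_k=G(y_k)$ for $k\ge1$, while $a_k=d_k=0$ and $z_k=x_0$ for $k\le0$. Thus $u_k=A^Hy_k$ for $k\ge1$.

Steps 1 and 2 prove the claimed bound, uniformly in $\gamma$, under the assumption $\|a\|<\infty$. Step 3 removes this assumption.

With $N=2U-1$, define for $k,l\in\mathbb Z$

$$
\begin{aligned}
I_k&=\langle a_k,u_k-u_{k-N}\rangle+\tfrac12\|a_k\|^2
=\tfrac12\big(\|y_k-u_{k-N}\|^2-\|u_k-u_{k-N}\|^2\big),\\
J_{kl}&=\langle a_k-a_l,y_k-y_l\rangle-\tfrac12\|a_k-a_l\|^2
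=\tfrac12\big(\|y_k-y_l\|^2-\|u_k-u_l\|^2\big).
\end{aligned}
$$

We bound from both sides the quantity

$$Q=\sum_kI_k+\frac{1.1}{2N}\sum_{|k-l|<U}J_{kl},$$

where the second sum is over ordered pairs. Each difference $y_k-y_{k-j}$ is a finite moving sum of $\gamma a+d$, so both series converge absolutely.

*Step 1: upper bound.* This step uses only the linear relations (4), which make $Q$ a quadratic form $Q(a,d)$.

Let $d=0$, and use the Fourier transform $\hat a(\theta)=\sum_ka_ke^{-ik\theta}$. In the notation of Lemma B.2, the sequence $y_k-y_{k-j}$ has transform $(1-e^{-ij\theta})Y\hat a$, where

$$Y=-\frac{\gamma e^{-iU\theta}}{U(1-e^{-i\theta})}=\frac{i\gamma e^{-i\omega}}\nu,\qquad\operatorname{Re}Y=r.$$

We have $(1-e^{-2i\omega})Y=-2re^{-2i\omega}$. Hence the form $\sum_kI_k$ has Fourier symbol

$$\operatorname{Re}\big[(1-e^{-2i\omega})(Y-1)\big]+\tfrac12=-(2r-1)\cos2\omega-\tfrac12.$$

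Also, $\sum_{|j|<U}|1-e^{-ij\theta}|^2=2N(1-\phi)$, so the second part of $Q$ has symbol $1.1(1-\phi)(r-\frac12)$.

The total symbol is $(F-1)/2$, which is even in $\theta$. Lemma B.2 and Parseval's identity give $Q(a,0)\le-\|a\|^2/100$.

The disturbance changes the sequence $y_k-y_{k-j}$ by at most $|j|\,\|d\|/U$ in norm. It therefore changes the two parts of $Q$ by at most $2\|a\|\|d\|$ and $1.1\|a\|\|d\|$. Consequently,

$$Q\le-\frac{\|a\|^2}{100}+4\|a\|\|d\|.\tag{5}$$

*Step 2: lower bound.* For $1\le l\le U$, we have $a_l=G(x_0)$, whose norm is at most $2B$. So for $1\le k\le N$,

$$\|u_k-x^*\|\le\|y_k-x^*\|\le B_1:=3B+\|d\|/\sqrt U.$$

For these $k$ we have $u_{k-N}=x_0$, so $I_k\ge-\frac12(B_1+B)^2$. For $k\le0$ we have $I_k=0$.

For $k>N$, inequality (3) with $w=u_{k-N}$ gives $I_k\ge\eta H\big(f(u_k)-f(u_{k-N})\big)$. We telescope and then apply (3) with $w=x^*$:

$$\sum_{k>N}I_k\ge-\eta H\sum_{k=1}^N\big(f(u_k)-f^*\big)\ge-\tfrac12NB_1^2.$$

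Next, $J_{kl}\ge0$ for $k,l\ge1$ by nonexpansiveness, and $J_{kl}=0$ for $k,l\le0$. Fewer than $U^2$ ordered pairs remain. Each has $y_k=y_l=x_0$, and so $J_{kl}\ge-2B^2$.

Altogether, $-Q\lesssim UB^2+\|d\|^2$. Combining this with (5) gives an absolute constant $C_0$ such that

$$\|a\|<\infty\quad\Longrightarrow\quad\|a\|\le C_0(\sqrt UB+\|d\|).\tag{6}$$

*Step 3: finiteness.* Call $\gamma$ *good* if $\|a\|<\infty$ for every finitely supported $d$.

We first show that $1/2$ is good. Since $A^H$ is nonexpansive and fixes $x^*$, we have $\langle a_k,y_k-x^*\rangle\ge\frac12\|a_k\|^2$. Apply (2) with period $U$, weights $1/U$, and $g_k=a_k/2+d_k$. Beyond the support of $d$, the $k$th summand is at most $-\|a_k\|^2/(4U^2)$. The left side of (2) is nonnegative, so $\|a\|<\infty$.

Now let $\gamma$ be good, and let $\gamma\le\gamma'\le\min\{1,\gamma+1/(2C_0)\}$. Take the solution for $(\gamma',d)$ and fix $K$. Up to index $K$, it agrees with the solution for $\gamma$ and the finitely supported disturbance $\big(d_k+(\gamma'-\gamma)a_k\big)\mathbf 1_{k\le K}$. Let $\|a\|_K$ denote the norm of the first $K$ terms. By (6),

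$$\|a\|_K\le C_0(\sqrt UB+\|d\|)+\tfrac12\|a\|_K.$$

This bounds $\|a\|_K$ uniformly in $K$, so $\gamma'$ is good. Finitely many such steps reach $\gamma=1$, and (6) completes the proof. $\blacksquare$

**Proof of Lemma IV.3.** Let $n_T$ be the number of visits up to time $T$. Only the jobs $k\le n_T+V$ have started by then.

*Step 1: error within a job.* Let $w_s$ be the local model after $s$ steps of job $k$. Put

$$e_{k,s}=A^sy_k-w_s,\qquad b_s=\nabla f^{v_k}(w_s)-\nabla f(w_s).$$

The noise is conditionally centered and $A$ is nonexpansive, so

$$
\begin{aligned}
\mathbb E\|e_{k,s+1}\|^2&\le\mathbb E\big(\|e_{k,s}\|+\eta\|b_s\|\big)^2+\eta^2\sigma^2\\
&\le(1+\tfrac1H)\,\mathbb E\|e_{k,s}\|^2+2H\eta^2\mathbb E\|b_s\|^2+\eta^2\sigma^2.
\end{aligned}
$$

Here $e_{k,0}=0$ and $(1+1/H)^H\le3$. Also, $\|b_s\|\le Z_t^{v_k}$ in the corresponding slot $t$. Unrolling the recursion over the steps completed by time $T$, we obtain

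$$\sum_kp_k\max_s\mathbb E\|e_{k,s}\|^2\le6\Lambda.\tag{7}$$

*Step 2: reduction to Lemma IV.2.* Write $e_k=e_{k,H_k}$. We claim that on every sample path,

$$\sum_{k\le n_T+V}p_k\|G(y_k)\|^2\lesssim B^2+\sum_{k\le n_T}p_k\|e_k\|^2.\tag{8}$$

If the weights are equal, let $U=V$ and keep one copy of each job. Otherwise, let $U=D$ and replace job $k$ by $D_{v_k}$ consecutive copies. Each copy has weight $1/U$ and inherits $y$, $g$ and $e$ from its job.

Index the copies by $i$. Completed jobs give the copies $i\le K$ for some $K$, and started jobs give the copies $i\le K+U$. Set $g_i=0$ for $i\le0$, and define

$$z'_i=x_0-\frac1U\sum_{l\le i}g_l\qquad(i\le K).$$

For $1\le i\le K+U$, put $a_i=G(z'_{i-U})$ and $\tilde a_i=G(y_i)$. Let $d_i=g_i-a_i$ for $1\le i\le K$, and let $d_i=0$ afterward. Up to index $K$, the sequence $z'$ follows the recursion of Lemma IV.2. Hence $\|a\|\le C_0(\sqrt UB+\|d\|)$.

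Suppose that $r_i$ later copies belong to the same job as copy $i$. Then $y_i-z'_{i-U}=-(r_i/U)g_{i-U}$, and $r_i/U\le c$ by Assumption 5. The map $G$ is 2-Lipschitz. Together with Lemma B.1 and Assumption 4, this gives

$$
\begin{aligned}
\|a_i-\tilde a_i\|&\le2c\|g_{i-U}\|&&(i\le K+U),\\
\|g_i\|&\le2\|\tilde a_i\|+\|e_i\|&&(i\le K),\\
\|g_i-\tilde a_i\|&\le\|e_i\|+8c\|\tilde a_i\|+2B\,\mathbf 1_{i\le U}&&(i\le K).
\end{aligned}
$$

The term $2B$ covers the first job of each node, since $\|A^sx_0-A^Hx_0\|\le2B$ for every $s$.

These bounds show that $\|d\|$ and $\|a-\tilde a\|$ are both $O(\sqrt UB+\|e\|+c\|\tilde a\|)$. Therefore

$$\|\tilde a\|\le\|a\|+\|a-\tilde a\|\lesssim\sqrt UB+\|e\|+c\|\tilde a\|.$$

For small enough $c$, the last term can be absorbed into the left side. Squaring and dividing by $U$ proves (8).

By Lemma B.1, $M_k\le8\,\mathbb E\|G(y_k)\|^2+2\max_s\mathbb E\|e_{k,s}\|^2$. Thus (7) and (8) give $\mathcal E\lesssim B^2+\Lambda$.

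*Step 3: deviation.* Suppose that $j$ visits have occurred by time $t$, and that node $v$ is running job $k$, where $j<k\le j+V$. Then

$$\bar x_t=x_0-\sum_{l\le j+V}p_lg_l(t),\qquad x_t^v=z_{k-V}-g_k(t).$$

Subtracting, we find

$$\delta_t^v=-g_k(t)+\sum_{k-V<l\le j+V}p_lg_l(t).$$

Every index in this sum satisfies $|l-k|<V$, and these indices have total weight at most two. So

$$\mathbb E\|\delta_t^v\|^2\le2M_k+4\sum_{l:|l-k|<V}p_lM_l.$$

Each job lasts at most $H$ slots. Multiplying by $p_k$ and summing gives the bound $(2+8)H\mathcal E$. $\blacksquare$

**Proof of Lemma IV.4.** Let $\Psi_t=\sum_{s<t}\sum_vp_v\mathbb E[f(x_s^v)-f^*]$, so that $\Psi_T=T\Delta_T$.

*Case $\eta LH\le1$.* Put $\bar f_t=f(\bar x_t)-f^*$ and $\Xi_t=\sum_vp_v\|\delta_t^v\|^2$. Convexity and smoothness give

$$
\begin{aligned}
\sum_vp_v\langle\nabla f^v(x_t^v),\bar x_t-x^*\rangle&\ge\bar f_t-\tfrac L2\Xi_t,\\
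\Big\|\sum_vp_v\nabla f^v(x_t^v)\Big\|^2&\le4L\bar f_t+2L^2\Xi_t,\\
\sum_vp_v\big(f(x_t^v)-f^*\big)&\le2\bar f_t+L\Xi_t.
\end{aligned}
$$

The weighted noise has variance at most $\rho\sigma^2$. By the first two inequalities and $\eta\le1/(4L)$,

$$\mathbb E\|\bar x_{t+1}-x^*\|^2\le\mathbb E\Big[\|\bar x_t-x^*\|^2-\eta\bar f_t+\tfrac32\eta L\,\Xi_t\Big]+\eta^2\rho\sigma^2.$$

We apply the third inequality, sum over time, and use Lemma IV.3:

$$\mathbb E\|\bar x_t-x^*\|^2+\tfrac\eta2\Psi_t\le B^2+\eta^2T\rho\sigma^2+20\,\eta LH\,\mathcal E.$$

Since $\chi=\eta LH\le1$ and $\mathcal E\lesssim B^2+\Lambda$, the claim follows.

*Case $\eta LH>1$.* Apply (2) to the displacements $g_k(t)$ of the jobs started by time $t$. This is valid because their starting points involve completed jobs only. It gives

$$\|\bar x_t-x^*\|^2\le B^2+\sum_kp_k\Big(\|y_k-g_k(t)-x^*\|^2-\|y_k-x^*\|^2\Big)+\sum_kp_k\|g_k(t)\|^2.\tag{9}$$

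Each bracket telescopes over the local steps of its job. Since $\|\nabla f\|^2\le2L(f-f^*)$, the step from $x=x_s^v$ contributes in conditional expectation at most

$$-2\eta\big(f^v(x)-f^v(x^*)\big)+\eta\big(f(x)-f^*\big)+2\eta^2(Z_s^v)^2+\eta^2\sigma^2.$$

Let $h^v=f^v-f$. Because $\sum_vp_vh^v\equiv0$, we have

$$\sum_vp_v\big(f^v(x_s^v)-f^v(x^*)\big)=\sum_vp_v\big(f(x_s^v)-f^*\big)+\sum_vp_v\big(h^v(x_s^v)-h^v(\bar x_s)\big).$$

On the segment from $\bar x_s$ to $x_s^v$, Assumption 3 gives $\|\nabla h^v\|\le Z_s^v$. Thus

$$2\eta\,|h^v(x_s^v)-h^v(\bar x_s)|\le\eta^2H(Z_s^v)^2+\|\delta_s^v\|^2/H.$$

Substituting into (9) and using Lemma IV.3, we obtain

$$\mathbb E\|\bar x_t-x^*\|^2+\eta\Psi_t\le B^2+3\Lambda+11\mathcal E\lesssim B^2+\Lambda.$$

Here $\chi=1$, so the claim follows. $\blacksquare$

**Proof of Theorem IV.1.** Let $W=B^2+\eta^2T\rho\sigma^2+\chi\Lambda$. This is finite, because the gradients are Lipschitz and the noise has finite variance.

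The conditions $T\ge H$ and $\eta\ge1/(LT)$ give $H/T\le\chi$. Hence $H\mathcal E/T\lesssim W$. By Lemmas IV.3 and IV.4, there is an absolute constant $C_1$ such that

$$Z^2\le3\zeta^2+3\tau^2\Big(\max_{t\le T}\mathbb E\|\bar x_t-x^*\|^2+\frac{10H\mathcal E}T\Big)\le3\zeta^2+C_1\tau^2W.$$

Substituting this into the definition of $W$ and using $\chi\eta^2HT\tau^2\le c$, we get

$$W\le B^2+\eta^2T\rho\sigma^2+\chi\eta^2T(\sigma^2+3H\zeta^2)+cC_1W.$$

Decreasing $c$ does not increase any earlier constant, so we may assume $cC_1\le1/2$. The theorem now follows from $\eta T\Delta_T\lesssim W$. $\blacksquare$

**Proof of Corollary IV.1.1.** Let $\eta$ be the largest number in $(0,1/(4L)]$ with $\eta^2T\rho\sigma^2\le B^2$ and $\chi\eta^2HT\Gamma^2\le cB^2$. Explicitly,

$$\frac1\eta=\max\left\{4L,\ \frac{\sigma\sqrt{\rho T}}B,\ \min\left\{\frac{\Gamma\sqrt{HT}}{\sqrt c\,B},\ \Big(\frac{LH^2T\Gamma^2}{cB^2}\Big)^{1/3}\right\}\right\}.$$

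Then $B^2/(\eta T)$ has the claimed order. If $\eta\ge1/(LT)$, Theorem IV.1 applies and gives $\Delta_T\lesssim B^2/(\eta T)$. Otherwise, the learning rate zero already gives $\Delta_T\le LB^2/2\le B^2/(\eta T)$. $\blacksquare$

### C. Proof of Theorem V.1

Auxiliary symbols in this appendix are independent of those in Appendix B. Let $p\in(0,1)$ be the weight of node 1, and put $q=p(1-p)$. For an integer $m\geq2$, define

$$\beta=\cos^m\frac\pi{2m},\qquad\kappa=\beta\Big(1-p^2+p\sqrt{(1-p)^2+p^2\beta^2}\Big).$$

As $m\to\infty$, we have $\beta\to1$ and $\kappa\to1-p^2+p\sqrt{(1-p)^2+p^2}>1$. Fix $m$ with $\kappa>1$. Then fix $n\ge2$ with $q\beta\kappa^{n-1}\ge4$, and set $M=nm$.

**Nested cones.** Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\mathbb R^n$, and let $e_n=-e_0$. Define

$$a_{im+r}=\cos\frac{r\pi}{2m}\,e_i+\sin\frac{r\pi}{2m}\,e_{i+1}\qquad(0\le i<n,\ 0\le r\le m).$$

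For $1\le j\le M$, let $C_j$ be the convex cone generated by $a_j,\dots,a_M$. Let $C_0=\mathbb R^n$ and $C_{M+1}=\{0\}$. Write $P_j$ for the projection onto $C_j$, and put $\Pi_j=P_j\cdots P_1$ and $\Pi_0=I$. These maps are nonexpansive and positively homogeneous.

**Lemma C.1.** *If $y$ is a nonnegative combination of $e_i$ and $e_{i+1}$, then $\Pi_{(i+1)m}\,y=\lambda e_{i+1}$ with $\lambda\ge\beta\|y\|$. For $y=e_i$, we have $\lambda=\beta$.*

*Proof.* Let $j=im+r$ with $1\le r\le m$, and consider the tangent vector

$$b_j=-\sin\frac{r\pi}{2m}\,e_i+\cos\frac{r\pi}{2m}\,e_{i+1}.$$

It is orthogonal to $a_j$. It has nonnegative inner product with the later vectors of the same quarter circle, and with each of $e_{i+1},\dots,e_n$. Hence it has nonnegative inner product with all of $C_j$.

If $y$ lies at a smaller angle from $e_i$ than $a_j$ does, then $y=\langle y,a_j\rangle a_j-\mu b_j$ with $\mu\ge0$ and $\langle y,a_j\rangle\geq0$. So $P_jy=\langle y,a_j\rangle a_j$. Otherwise $y\in C_j$. We also have $y\in C_j$ for every $j\le im$.

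Thus $y$ reaches the direction $e_{i+1}$ through at most $m$ nontrivial projections. Each multiplies its norm by at least $\cos\frac\pi{2m}$. For $y=e_i$, there are exactly $m$ of them, and each has exactly this factor. $\blacksquare$

**The loss.** For small $\varepsilon\in(0,1/2]$, let

$$f(x)=\frac1{2\eta}\sum_{j=1}^{M+1}\varepsilon^j\operatorname{dist}(x,C_j)^2.$$

Its gradient step is $Ax=x-\sum_j\varepsilon^j(x-P_jx)$. Every term of $f$ is convex, and the last is a positive multiple of $\|x\|^2$. So $f$ is strongly convex with minimizer $0$. It is $L$-smooth and $A$ is nonexpansive once $2\varepsilon\le\min\{1,\eta L\}$.

Put $K_0=1$, and $K_j=\lceil\varepsilon^{-j-1/2}\rceil$ for $1\le j\le M+1$.

**Lemma C.2.** *As $\varepsilon\to0$, we have $\|A^Kx-\Pi_jx\|\le o(1)\|x\|$, uniformly in $x$, in $0\le j\le M+1$, and in $K_j\le K\le\ell K_j$.*

*Proof.* We use induction on $j$. The case $j=0$ follows from $\|Ax-x\|\le2\varepsilon\|x\|$.

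For $j\ge1$, let $w=\Pi_{j-1}x$ and define

$$w_s=P_jw+(1-\varepsilon^j)^s(w-P_jw).$$

These points lie in $C_{j-1}$, have norm at most $\|x\|$, and satisfy $P_jw_s=P_jw$. The terms of index below $j$ therefore vanish in $Aw_s$, and the term of index $j$ moves $w_s$ to $w_{s+1}$. The remaining terms give $\|Aw_s-w_{s+1}\|\le2\varepsilon^{j+1}\|x\|$. By nonexpansiveness,

$$\|A^sw-\Pi_jx\|\le\big(2s\varepsilon^{j+1}+(1-\varepsilon^j)^s\big)\|x\|.$$

Take $s=K-K_{j-1}$. Then $s\varepsilon^{j+1}\to0$ and $s\varepsilon^j\to\infty$, so the right side is $o(1)\|x\|$. Finally, $\|A^Kx-A^sw\|\le\|A^{K_{j-1}}x-w\|=o(1)\|x\|$ by the induction hypothesis. $\blacksquare$

**The delays.** A *hop of level $j$* is a move of the token that takes $K_j$ slots. By fairness, a job spans at most $\ell$ hops. If their highest level is $j$, the length of the job lies in $[K_j,\ell K_j]$. In particular, all lengths are at most $H:=\ell K_{M+1}$.

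The *state* consists of the token and the starting points of the $V$ running jobs. It is *settled at $x$* if all these vectors equal $x$. We first study the *limit system*, in which a job of highest level $j$ applies exactly $\Pi_j$. In this system, jobs of level zero do not change the token.

We use two kinds of blocks of hops. Each ends with $2\ell$ hops of level zero, which deliver all long jobs and then settle the state.

- Block $S_j$ begins with one hop of level $j$. Every node has one job spanning this hop. The block therefore takes a state settled at $x$ to one settled at $x+\sum_vp_v(\Pi_jx-x)=\Pi_jx$.

- Block $D_j$ begins with hops of level zero, until the next hop leads to node 1. That hop and the following one have level $j$.

Suppose that block $D_j$ starts from a state settled at $x$. Node 1 delivers one long job and restarts from $y=(1-p)x+p\Pi_jx$. It later delivers a second long job. Every other node delivers one long job, started at $x$. The state therefore settles at

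$$D_j(x)=\Pi_jx+p(\Pi_jy-y).\tag{10}$$

An *epoch* is the sequence of blocks

$$S_m,\quad D_{2m},S_1,\quad D_{3m},S_1,\quad\dots,\quad D_{nm},S_1,\quad S_M,\quad D_{M+1}.$$

**Growth in the limit system.** Start from the state settled at $x_0=e_0$. By Lemma C.1, block $S_m$ produces $\beta e_1$.

For $1\le i<n$, Lemma C.1 and (10) give

$$D_{(i+1)m}(e_i)=\kappa_ie_{i+1}-qe_i\qquad\text{with }\kappa_i\ge\kappa.$$

For these $i$, the vector $e_i$ is orthogonal to $e_{i+1}\in C_1$ and has nonnegative inner product with all of $C_1$. The next block $S_1$ therefore produces $\kappa_ie_{i+1}$.

By homogeneity, the token reaches $\lambda e_n$ with $\lambda\ge\beta\kappa^{n-1}$. Block $S_M$ fixes this point. Since $\Pi_{M+1}=0$, equation (10) gives $D_{M+1}(x)=-qx$. The epoch thus ends at $q\lambda e_0$, where $q\lambda\ge4$.

We also need the effect of an epoch on an arbitrary state $X$. The first block settles the state. Block $S_M$ later sends it to the ray $C_M$ through $e_n$, and $D_{M+1}$ sends it to the ray through $e_0$.

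Let $\mathbf e$ be the state settled at $e_0$, and measure a state by the largest norm of its components. The limit epoch is then a map

$$X\mapsto\varphi(X)\,\mathbf e,$$

where $\varphi\ge0$ is positively homogeneous and $\varphi(\mathbf e)\ge4$.

An epoch has at most $(2n+1)(3\ell+2)$ hops, and each visit is a 3-Lipschitz map of the state. Hence $\varphi$ has a Lipschitz constant $C\ge2$ that depends neither on $\varepsilon$ nor on the part of the route being traversed.

**Growth in the true system.** The number of hops in an epoch is bounded. By Lemma C.2, a true epoch therefore maps $X$ to a state $X'$ with

$$\|X'-\varphi(X)\mathbf e\|\le o(1)\|X\|,$$

uniformly over $\ell$-fair routes. Fix $\varepsilon$ so small that this $o(1)$ is at most $1/C$.

Suppose that $\|X-r\mathbf e\|\le r/C$ for some $r>0$. Then $r':=\varphi(X)\ge4r-r=3r$, and

$$\|X'-r'\mathbf e\|\le2r/C\le r'/C.$$

The condition thus holds again after the epoch, with $r$ at least tripled. It holds initially with $r=1$. After $j$ epochs, the token therefore has norm at least $3^j/2$.

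Epochs have bounded duration, which proves the first claim. At the end of each epoch, one local model equals the token. Since $f$ is strongly convex and all terms of $\Delta_T$ are nonnegative, $\Delta_T$ also grows exponentially. $\blacksquare$
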